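\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf A Short Proof of Symmetrization\\ by Quantum Clique Gossiping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random quantum clique gossiping, the state of $n$ qubits is repeatedly averaged over the powers of a uniformly random $k$-cycle. Li, Li, Wu and Qi proved that for $n\geq5$ the state converges to its average over all permutations if $k$ is even, and over the even permutations if $k$ is odd, at a mean-square rate given by the spectrum of a certain matrix. This paper gives a short, self-contained proof. It relies on the fact that each step is an orthogonal projection and on the pigeonhole principle, which shows that the two limits are the same. The group generated by the $k$-cycles is never determined, and the parity of $k$ plays no role. We also find that the rate equals $(n-k)/(n-1)$ when $n\geq\max\{5,2k-1\}$. The other three theorems of Li et al.\ are proved as well, two of them in corrected form: their connectivity criterion, their necessary condition for finite-time consensus and their formula for the fastest finite-time schedule all have counterexamples.
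\end{abstract}

\section{Introduction}

Quantum gossip algorithms bring a network of qubits to agreement by mixing its state with locally permuted copies of itself. They were introduced for pairwise interactions by Mazzarella, Sarlette and Ticozzi \cite{MST}, after the model of classical gossip \cite{Boyd}. Li, Li, Wu and Qi \cite{LLWQ} replaced pairs by cliques, as had been done for classical networks in \cite{LLAS}. Their final theorem gives the limit of the whole network state under randomly selected cliques, together with the rate of convergence. We take it as their main theorem. It is Theorem~\ref{thm4} below, and our Theorems 1--4 are numbered as theirs are.

The proof in \cite{LLWQ} rewrites the algorithm as a classical consensus process with $4^n$ coordinates and obtains convergence from Perron--Frobenius theory and \cite{SFP}. It then finds the group generated by the $k$-cycles from the simplicity of the alternating group, treating odd and even $k$ separately. There are also more general routes to convergence. One lifts the dynamics to doubly stochastic matrices indexed by the group \cite{MTS}. Another, the closest to ours, regards idempotent quantum channels as projections, and combines the von Neumann--Halperin theorem \cite{Halperin} with a Borel--Cantelli argument \cite{TZJV}. The expected state can be studied through the attractors of random unitary operations \cite{Novotny}. Each of these routes uses a general convergence theorem, after which the limit still has to be identified.

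This paper proves the main theorem with neither a general convergence theorem nor a determination of the group. Suppose that a matrix is fixed by all $k$-cycles. A single conjugation shows that all transpositions act on it in the same way. When there are five or more qubits, each entry of the matrix is left in place by some transposition, so the matrix is symmetric. Every other matrix is strictly shortened by one of the available steps, and the convergence and its rate follow. The argument uses only the spectral theorem for Hermitian matrices and the fact that transpositions generate all permutations. It is contained in Sections~\ref{sec:net} and~\ref{sec:main}.

Several ingredients are known. The mean-square estimate for a random projection is the one used for gossip in \cite{Boyd} and for the randomized Kaczmarz method in \cite{SV}. The pigeonhole step is the classical reason why a four-dimensional space has no alternating tensors of order five. The resulting equality of the two averages is also a form of the fact that the parity of a permutation of five or more qubits cannot be detected \cite{Diebra}. Our contribution to the main theorem is the direct argument that joins these ingredients. Beyond it, we evaluate the rate for $n\geq\max\{5,2k-1\}$, a calculation left open in \cite{LLWQ}, and we correct the two theorems of that paper on deterministic schedules.

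\section{Main Results}

\subsection{Open Quantum Networks}\label{sec:net}

The qubits are indexed by $\mathrm V=\{1,\dots,n\}$. The network state $\rho(t)$ is a $2^n\times2^n$ density matrix, $\rho_i(t)$ is the reduced state of qubit $i$, and $\bar\rho=\sum_j\rho_j(0)/n$. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{Tr}X^\dag Y$ and its norm.

Let $\mathbf P$ be the group of permutations of $\mathrm V$, and $\mathbf P_{\rm even}$ the subgroup of even permutations. For $\pi\in\mathbf P$ let $U_\pi\bigotimes_i|\psi_i\rangle=\bigotimes_i|\psi_{\pi(i)}\rangle$, and write $\pi X=U_\pi^\dag XU_\pi$. In the computational basis,
\begin{equation}\label{entries}
(\pi X)_{u,v}=X_{u\circ\pi,\,v\circ\pi},\qquad u,v\in\{0,1\}^{\mathrm V}.
\end{equation}
This is a unitary action of $\mathbf P$. A matrix fixed by all of $\mathbf P$ is called \emph{symmetric}. For a subgroup $\mathbf H$ put
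$$
Q_{\mathbf H}X=\frac1{|\mathbf H|}\sum_{\pi\in\mathbf H}\pi X .
$$
This map is self-adjoint, because $\mathbf H$ is closed under inverses. Its values are fixed by $\mathbf H$, and it does not change a matrix fixed by $\mathbf H$. Hence it is the orthogonal projection onto the matrices fixed by $\mathbf H$. Write $Q_\pi$ when $\mathbf H$ is generated by $\pi$. Then
\begin{equation}\label{short}
\langle X,Q_\pi X\rangle=\|Q_\pi X\|^2\leq\|X\|^2,\quad\text{with equality only if }\pi X=X.
\end{equation}

At time $t$ the gossip algorithm selects a clique $e\subseteq\mathrm V$ with $|e|\geq2$ and a cycle $\bm\pi(t)$ with support $e$, and performs
\begin{equation}\label{sys}
\rho(t+1)=\frac1{|e|}\sum_{\tau=1}^{|e|}U_{\bm\pi(t)^\tau}^\dag\,\rho(t)\,U_{\bm\pi(t)^\tau}=Q_{\bm\pi(t)}\rho(t).
\end{equation}
If all the selected cycles lie in $\mathbf H$, then $Q_{\bm\pi(t)}Q_{\mathbf H}=Q_{\mathbf H}Q_{\bm\pi(t)}=Q_{\mathbf H}$. The error $x(t)=\rho(t)-Q_{\mathbf H}\rho(0)$ therefore satisfies
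\begin{equation}\label{err}
x(t)\in\ker Q_{\mathbf H},\qquad x(t+1)=Q_{\bm\pi(t)}x(t).
\end{equation}

Finally, $(\pi\rho)_i=\rho_{\pi^{-1}(i)}$, so $(Q_{\mathbf H}\rho)_i$ is the mean of the $\rho_j$ over the $\mathbf H$-orbit of $i$. In particular, a step replaces the reduced states in $e$ by their mean and leaves the others unchanged.

\subsection{Deterministic Quantum Clique Gossiping}

Let $\mathrm E=\{e_1,\dots,e_c\}$ be a family of cliques, with a cycle $\pi_j$ chosen on each $e_j$. Let $\mathbf S_{\mathrm E}$ be the group that these cycles generate. Call $\mathrm E$ \emph{connected} if joining every two nodes of a common clique gives a connected graph on $\mathrm V$.

\begin{theorem}\label{thm1}
Suppose that the cliques are selected periodically and that each of them occurs.

\noindent(i) One has $\rho_i(t)\to\bar\rho$ for all $i$ and all initial states if and only if $\mathrm E$ is connected.

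\noindent(ii) For every $\mathrm E$, the state $\rho(t)$ converges exponentially fast to $Q_{\mathbf S_{\mathrm E}}\rho(0)$.
\end{theorem}

The criterion printed in \cite{LLWQ} for (i) is that the cliques cover $\mathrm V$ and that each meets another. The disconnected family $\{1,2\},\{2,3\},\{4,5\},\{5,6\}$ on six nodes satisfies it, so it is not sufficient. Connectivity is the condition that the proof in \cite{LLWQ} actually uses.

Say that $T$ steps \emph{suffice} for $(n,k)$ if some fixed sequence of $T$ cliques of size $k$ gives $\rho_i(T)=\bar\rho$ for all $i$ and all initial states.

\begin{theorem}\label{thm2}
Let $2\leq k\leq n$.

\noindent(i) If finitely many steps suffice for $(n,k)$, then every prime factor of $n$ divides $k$.

\noindent(ii) If $k=\prod_ip_i^{r_i}$ and $n=\prod_ip_i^{s_i}$ with distinct primes $p_i$ and $s_i\geq r_i>0$, then $T=(n/k)\max_i\lceil s_i/r_i\rceil$ steps suffice.

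\noindent(iii) Four steps suffice for $(9,6)$, and ten steps suffice for $(24,6)$.
\end{theorem}

It is asserted in \cite{LLWQ}, on the basis of \cite[Theorem 3]{LLAS}, that the hypothesis of (ii) is also necessary and that $T$ is the least possible number of steps. Part (iii) refutes both assertions: $6$ does not divide $9$, and $T=12$ for $(24,6)$. When $k$ divides $n$, parts (i) and (ii) give the asserted criterion. The case $k=2$ goes back to \cite{SLJJ}.

\subsection{Random Quantum Clique Gossiping}

Let $\mathbf P_k$ be the set of $k$-cycles. In this subsection the $\bm\pi(t)$ are independent and uniform on $\mathbf P_k$. Put
$$
\nu=\frac{n-k}{n-1},\qquad h(t)=\mathbb E\sum_{i=1}^n\|\rho_i(t)-\bar\rho\|^2 .
$$

\begin{theorem}\label{thm3}
Let $2\leq k\leq n-1$. Then $h(t)=\nu^th(0)$, and $\rho_i(t)\to\bar\rho$ almost surely and in mean square. In particular, the maximum of $\limsup_t h(t)/\nu^t$ over initial states is positive and finite.
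\end{theorem}

For scalar states this identity is known; see \cite[Proposition 2.1]{CQS}. The rate for the whole network is expressed in \cite{LLWQ} through the matrix
\begin{equation}\label{matrix}
M=\frac1{|\mathbf P_k|}\sum_{\pi\in\mathbf P_k}B_\pi B_\pi^\top,\qquad B_\pi=\frac1k\sum_{\tau=1}^kU_{\pi^\tau}\otimes U_{\pi^\tau}.
\end{equation}
Let $\nu_*$ be the largest modulus of an eigenvalue of $M$ other than $1$. The main theorem follows.

\begin{theorem}\label{thm4}
Let $n\geq5$ and $2\leq k\leq n$. For every initial state, $\rho(t)$ converges almost surely and in mean square to
\begin{equation}\label{limit}
\rho(\infty)=\frac1{n!}\sum_{\pi\in\mathbf P}U_\pi^\dag\rho(0)U_\pi=\frac2{n!}\sum_{\pi\in\mathbf P_{\rm even}}U_\pi^\dag\rho(0)U_\pi .
\end{equation}
Moreover $0<\nu_*<1$, and for all $t\geq0$,
\begin{equation}\label{rate}
\mathbb E\|\rho(t)-\rho(\infty)\|^2\leq\nu_*^t\,\|\rho(0)-\rho(\infty)\|^2 .
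\end{equation}
\end{theorem}

In \cite{LLWQ} the first expression in \eqref{limit} is obtained for even $k$ and the second for odd $k$. Since they are equal, cliques of odd size also lead to a symmetric state. The next result is a supplement and is not used for Theorem~\ref{thm4}.

\begin{theorem}\label{thm5}
Let $n\geq5$ and $2\leq k\leq n$.

\noindent(i) For some initial state, the left side of \eqref{rate} is at least a positive constant times $\nu_*^t$ for all $t$.

\noindent(ii) One has $\nu_*\geq\nu$, with equality if $n\geq2k-1$.
\end{theorem}

Some restriction is needed for equality, since $\nu=0<\nu_*$ when $k=n$. For the related process that applies a uniform permutation to a random block, Bristiel and Caputo showed that the spectral gap is that of a single particle \cite[Theorem 1.8]{BC}. In the present process only the $k$ powers of one cycle are used at each step.

\subsection{Examples}\label{sec:ex}

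\subsubsection{Reduced State Convergence}

The two schedules below prove Theorem~\ref{thm2}(iii). Subtract $\bar\rho$ from every reduced state, so that the values sum to zero. The aim is to make all of them zero.

Let $(n,k)=(9,6)$. Average $\{1,\dots,6\}$ and then $\{4,\dots,9\}$. Nodes $1,2,3$ now hold a common value $a$, the other six hold a common value $b$, and $a+2b=0$. Averaging $\{1,2,4,5,6,7\}$ gives $(2a+4b)/6=0$. Averaging $\{3,4,5,6,8,9\}$ then gives $(a+2b)/6=0$, and all nodes hold zero.

Let $(n,k)=(24,6)$. Four steps on disjoint cliques produce six copies each of values $a,b,c,d$ with sum zero. Average three $a$'s with three $b$'s, and three $c$'s with three $d$'s. This produces six copies of $w=(a+b)/2$ and six of $-w$. The nodes now split into three sets holding $(a,b,c,d,w,-w)$ and one holding $(w,w,w,-w,-w,-w)$. Each set has sum zero, so four more steps finish.

\subsubsection{Network State Convergence}

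For ten qubits and $k=2,3,4,5$, Theorem~\ref{thm5} gives $\nu_*=8/9,\ 7/9,\ 6/9,\ 5/9$. These are also the rates of the reduced states.

The assumption $n\geq5$ is needed for the equality in \eqref{limit}. With four qubits and the Pauli matrices $\sigma_x,\sigma_y,\sigma_z$, let
$$
D=\sum_{\pi\in\mathbf P}\operatorname{sgn}(\pi)\,\pi(I\otimes\sigma_x\otimes\sigma_y\otimes\sigma_z).
$$
This matrix is nonzero, Hermitian and traceless. For small $\varepsilon>0$, the state $I/16+\varepsilon D$ is fixed by the even permutations and by no odd one.

\section{Methods}

\subsection{Proof of Theorem \ref{thm1}}

(ii) Use \eqref{err} with $\mathbf H=\mathbf S_{\mathrm E}$. A nonzero $x\in\ker Q_{\mathbf H}$ is not fixed by $\mathbf H$, so it is moved by some $\pi_j$. During one period, $x$ stays unchanged until the first such cycle is selected. By \eqref{short} that step strictly shortens it, and no later step lengthens it. As the unit sphere is compact, the map of one period has norm less than $1$ on $\ker Q_{\mathbf H}$. The claim follows.

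(i) The orbits of $\mathbf S_{\mathrm E}$ are the connected components. By (ii), $\rho_i(t)$ tends to the mean of the $\rho_j(0)$ over the component of $i$. This is $\bar\rho$ if there is only one component. Otherwise, start one component in $|0\rangle$ and all other qubits in $|1\rangle$, and the limits differ. \qed

\subsection{Proof of Theorem \ref{thm2}}

(i) Start from $|10\cdots0\rangle$. After $t$ steps each $\langle1|\rho_i(t)|1\rangle$ is an integer multiple of $k^{-t}$. At consensus it equals $1/n$, so $n$ divides $k^t$.

(ii) Put $n_j=\gcd(n,k^j)$, so that $n_0=1$ and $n_j=n$ for $j=\max_i\lceil s_i/r_i\rceil$. For $j\geq1$ the integer $q=n_j/n_{j-1}$ divides $k$, and $k/q$ divides $n_{j-1}$ because $k$ divides $n_j$. Suppose that $\mathrm V$ is split into blocks of size $n_{j-1}$, on each of which the reduced states agree. Gather the blocks into groups of $q$. Cut each group into cliques that take $k/q$ nodes from each of its blocks. Averaging these $n/k$ cliques gives agreement on blocks of size $n_j$, and induction on $j$ finishes the proof.

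Part (iii) was verified in Section~\ref{sec:ex}. \qed

\subsection{Proof of Theorem \ref{thm3}}\label{sec:red}

Let $W_e$ be the orthogonal projection of $\mathbb C^n$ that replaces the coordinates in $e$ by their mean. It preserves the $(n-1)$-dimensional space $N$ of vectors with sum zero. Its kernel lies in $N$ and has dimension $k-1$, so its trace on $N$ is $n-k$. For a uniform $k$-set $e$, the matrix $\mathbb EW_e$ has equal diagonal entries and equal off-diagonal entries. It is therefore a scalar on $N$, and by taking traces this scalar is $\nu$. Thus
$$
\mathbb E\|W_ey\|^2=\langle y,(\mathbb EW_e)y\rangle=\nu\|y\|^2,\qquad y\in N.
$$
Applying this to each of the four matrix entries of $(\rho_i(t)-\bar\rho)_{i\in\mathrm V}$ gives $h(t+1)=\nu h(t)$. The sum of squared errors never increases along a sample path, and its expectation tends to zero. Hence it tends to zero almost surely. Finally, $h(0)$ is a continuous function on the compact set of initial states and is not identically zero. \qed

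\subsection{Proof of Theorem \ref{thm4}}\label{sec:main}

\begin{lemma}\label{lem}
Let $n\geq5$ and $2\leq k\leq n$. A matrix $X$ fixed by every $k$-cycle is symmetric.
\end{lemma}

\begin{proof}
If $s$ is a transposition and $\pi$ a $k$-cycle, then $s\pi s$ is a $k$-cycle, so $\pi sX=s(s\pi s)X=sX$. Given distinct $a,b,c$, choose a $k$-cycle with $\pi(a\,b)\pi^{-1}=(b\,c)$: one with $a\mapsto b\mapsto c$ if $k\geq3$, and $(a\,c)$ if $k=2$. Then
$$
(b\,c)X=\pi(a\,b)\pi^{-1}X=\pi(a\,b)X=(a\,b)X .
$$
Two disjoint transpositions both overlap a third, so $Y=sX$ is the same matrix for every transposition $s$.

Fix an entry $(u,v)$. The pairs $(u_i,v_i)$ take at most four values, so two of the nodes carry the same pair. Taking $s$ to exchange them gives $Y_{u,v}=X_{u,v}$ by \eqref{entries}. Hence $Y=X$, and $X$ is fixed by all transpositions.
\end{proof}

Under vectorization $B_\pi^\top$ is the matrix of the orthogonal projection $Q_\pi$. It is real, so $B_\pi B_\pi^\top=B_\pi^\top$, and we may identify $M$ with $\mathbb EQ_\pi$. This operator is positive semidefinite, fixes the symmetric matrices and preserves their orthogonal complement $\mathcal K=\ker Q_{\mathbf P}$. By Lemma~\ref{lem}, every nonzero $x\in\mathcal K$ is moved by some $k$-cycle, so \eqref{short} gives
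$$
\langle x,Mx\rangle=\mathbb E\|Q_\pi x\|^2<\|x\|^2 .
$$
Therefore $\nu_*$ is the largest eigenvalue of $M$ on $\mathcal K$, it is less than $1$, and $\mathbb E\|Q_\pi x\|^2\leq\nu_*\|x\|^2$ on $\mathcal K$. Since $\bm\pi(t)$ is independent of $x(t)$, iterating \eqref{err} with $\mathbf H=\mathbf P$ proves \eqref{rate} with $\rho(\infty)=Q_{\mathbf P}\rho(0)$. Along every sample path $\|x(t)\|^2$ is nonincreasing. Its limit has expectation zero by \eqref{rate}, so it vanishes almost surely.

The matrix $Q_{\mathbf P_{\rm even}}\rho(0)$ is fixed by all $3$-cycles, hence symmetric by Lemma~\ref{lem}. It therefore equals $Q_{\mathbf P}Q_{\mathbf P_{\rm even}}\rho(0)=Q_{\mathbf P}\rho(0)$, which is \eqref{limit}. Lastly, starting from $|110\cdots0\rangle$, the state $\rho(1)$ has rank at most $k$, while $\rho(\infty)$ has rank $\binom n2>k$. So \eqref{rate} forces $\nu_*>0$. \qed

\subsection{Proof of Theorem \ref{thm5}}

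(i) As $\mathbf P_k$ is closed under conjugation, $M$ commutes with every permutation, and so with every $Q_\pi$. Hence $\mathbb E\,Q_\pi M^tQ_\pi=M^{t+1}$. By induction on $t$, conditioning on the first step,
$$
\mathbb E\|x(t)\|^2=\langle x(0),M^tx(0)\rangle .
$$
Density matrices span all matrices, so some $\rho(0)$, and with it $x(0)$, has a nonzero component in the eigenspace of $\nu_*$. This proves (i).

(ii) Let $Z_i$ be $\sigma_z$ acting on qubit $i$. If $\pi$ has support $e$, then $Q_\pi\sum_iy_iZ_i=\sum_i(W_ey)_iZ_i$. The computation in Section~\ref{sec:red}, which is also valid for $k=n$, shows that $\nu$ is an eigenvalue of $M$. So $\nu_*\geq\nu$.

Now let $n\geq2k-1$. We count the dimensions of the fixed spaces of generators, a familiar device in group theory (see \cite{Scott}). Let $F\subseteq\mathcal K$ be the eigenspace of $\nu_*$, of dimension $d$. It is invariant under $\mathbf P$. All $k$-cycles are conjugate, so their fixed spaces in $F$ have the same codimension $f$. Taking the trace of $M=\mathbb EQ_\pi$ on $F$ gives
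$$
1-\nu_*=f/d .
$$

For $2\leq i\leq n$ let $L_i$ be the orthogonal complement in $F$ of the fixed space of $(1\,i)$. By symmetry, the sum of any $j$ of the $L_i$ has a dimension $c_j$ that depends only on $j$. This is the codimension in $F$ of the matrices fixed by all permutations of $\{1,\dots,j+1\}$. In particular $c_0=0$ and $c_{n-1}=d$. For $0\leq j\leq n-2$, the difference $c_{j+1}-c_j$ is the dimension of the image of $L_n$ in $F/(L_2+\dots+L_{j+1})$, which is nonincreasing in $j$. Thus $c_j\geq jd/(n-1)$.

Choose $k$-cycles $\alpha,\beta$ whose supports meet only in node $1$ and have union $S=\{1,\dots,2k-1\}$. We claim that a matrix $X$ fixed by both is fixed by all permutations of $S$. For $k=2$ this is clear. For $k\geq3$, take nodes $a\neq1$ and $b\neq1$ in the supports of $\alpha$ and $\beta$ respectively. Let $\gamma$ be a power of $\alpha$ with $\gamma(1)=a$, and $\delta$ a power of $\beta$ with $\delta(1)=b$. Since $\gamma$ agrees with $(1\,a)$ on the support of $\beta$,
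$$
\gamma\delta\gamma^{-1}\delta^{-1}=(1\,a)\,\delta(1\,a)\delta^{-1}=(1\,a)(a\,b).
$$
Hence $(1\,a)X=(a\,b)X$, and likewise $(1\,b)X=(a\,b)X$. So the matrices $(1\,i)X$, $i\in S\setminus\{1\}$, are all equal. For distinct $i,j\in S\setminus\{1\}$ it follows that $(i\,j)X=(1\,i)(1\,j)(1\,i)X=(1\,i)X$. All transpositions of $S$ thus act alike on $X$. As $|S|\geq5$, the second paragraph of the proof of Lemma~\ref{lem}, applied to the nodes of $S$, proves the claim.

The common fixed space of $\alpha$ and $\beta$ in $F$ has codimension at most $2f$. Therefore
$$
2f\geq c_{2k-2}\geq\frac{(2k-2)\,d}{n-1},
$$
which says that $\nu_*\leq\nu$. \qed

\section{Conclusions}

For five or more qubits, the convergence theorem for random quantum clique gossiping reduces to one conjugation, the pigeonhole principle and the contraction property of orthogonal projections. The limit is the symmetrized state for every clique size, and the rate is $(n-k)/(n-1)$ if in addition $n\geq2k-1$. We have not evaluated the rate for $n<2k-1$. Nor have we determined which pairs $(n,k)$ with $k\nmid n$ admit finite-time consensus, or the least number of steps in general. The examples above show that these last two questions are not answered by the criterion and the formula stated in \cite{LLWQ}.

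\end{document}
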